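\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}

\begin{document}

\title{A Short Proof of the Approximation Guarantee for Shifting Opinions Through Leader Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of choosing at most $k$ leaders in a two-party French-DeGroot network so that the average opinion is close to a positive target. We give a short, self-contained proof of the approximation guarantee that Yi, Castiglia, and Patterson state for their algorithm BoundSearch, with ties broken in a fixed order. One random walk with marked visits treats absolute and influenced leaders together, and two one-sided bounds control the binary search. For the algorithm as printed, we prove the guarantee for every precision $0<\delta<\ln 2$ and show that it can fail for every $\delta\geq\ln 2$. After one initial value is changed, the same proof gives it for all $\delta>0$.
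\end{abstract}

\section{Introduction}

A party can move public opinion by recruiting a few members of a social network as leaders. It may want the average opinion to reach a particular level, rather than to be as large as possible. Yi, Castiglia, and Patterson~\cite{YCP} posed this problem for French-DeGroot dynamics with a fixed opposing party. They considered \emph{absolute} leaders, whose opinions never move, and \emph{influenced} leaders, who are only pulled toward their party's opinion.

Their main theorem~\cite[Theorem V.3]{YCP} concerns BoundSearch, which runs a greedy routine under an upper bound and tunes the bound by binary search to precision $\delta$. It states that the resulting average opinion is within a factor $e^{\delta}/(1-\zeta)$ of that of an optimal set. Here $\zeta$ is the larger of $1/e$ and the reciprocal of the number of leaders needed to reach the target.

In this paper, we simplify both parts of the proof. The first part, monotonicity and submodularity, takes four lemmas and two corollaries in~\cite{YCP}. It treats the two kinds of leaders separately, using an auxiliary graph that changes with the leader set. We replace it by one identity: in both systems, the average opinion is the probability that the leader set meets a random set whose distribution does not depend on the chosen leaders.

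The second part compares the search with a best possible upper bound, which is asserted to remain in the search interval. We do not need this bound. It suffices that the upper end of the interval never falls below the best value found, and that the lower end never reaches the first greedy value above the target.

The printed statement needs one correction. For $\delta\geq\ln 2$, the algorithm can return its initial empty set and violate the guarantee. We prove that this is the only exception, and that changing one initial value removes it. Throughout, the target is positive and ties are broken in a fixed order.

\subsubsection*{Related work}
Steady states have long been read as absorption probabilities~\cite{DS}, also for partially stubborn agents~\cite{GS}. For leaders with fixed opinions, random walk proofs of submodularity appear in~\cite{YOASS,GTT}. The closest argument to ours is that of Boyd et al.~\cite[Lemma 3.3]{BFMMO}, who compare events on a single walk. For absolute leaders, our Lemma~\ref{cover.lem} is their argument in the language of random sets. A pathwise proof for a discounted model is given in~\cite{APM}. For influenced leaders, submodularity was proved by Mai and Abed~\cite{MA}, using M-matrices, and by Hunter and Zaman~\cite{HZ}. Marking the visits of the walk lets the single-walk argument cover this case too.

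Writing influence as a coverage probability is an idea from cascade models~\cite{KKT,BBCL}. The recurrence that gives $1-1/e$ is due to Nemhauser, Wolsey, and Fisher~\cite{NWF}, and we include its proof. From~\cite{YCP} we keep the division into two cases, according to whether the greedy sequence passes the target, and the estimate at the step where it does. We know of no other analysis of BoundSearch.

\subsubsection*{Paper outline}
Sections~\ref{prelim.sec} and~\ref{problem.sec} fix the notation and the model. Section~\ref{analysis.sec} states the coverage identity and its consequences. Section~\ref{algorithm.sec} gives the algorithm, the main theorem, and the counterexample. Section~\ref{conclusion.sec} concludes. The proofs are in the Appendix and use no result of~\cite{YCP}.

\section{Preliminaries}
\label{prelim.sec}

\paragraph*{Graphs}
Let $\mathcal G=(\mathcal V,\mathcal E,w)$ be a strongly connected directed graph with $n\geq2$ nodes and positive edge weights. Set $w(v,u)=0$ for $(v,u)\notin\mathcal E$. The out-degree of $v$ is $D_v=\sum_u w(v,u)$. For a vector $x$, we write
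\[
\bar x_v=\frac1{D_v}\sum_u w(v,u)\,x_u .
\]

\paragraph*{Random walks}
The random walk on $\mathcal G$ moves from $v$ to $u$ with probability $w(v,u)/D_v$. As a finite irreducible Markov chain, it almost surely visits every node infinitely often.

\section{Problem Formulation}
\label{problem.sec}

We recall the setting of~\cite{YCP}. Party $0$ has a fixed nonempty leader set $S_0$. Party $1$ picks its leader set $S$ from a candidate set $Q\subseteq\mathcal V\setminus S_0$. All other nodes are followers.

\subsection{System Dynamics}

The opinion of a follower obeys $\dot x_v=D_v(\bar x_v-x_v)$. A leader of party $r\in\{0,1\}$ holds $x_v=r$ in the \emph{absolute} system. In the \emph{influenced} system it obeys
\[
\dot x_v=D_v(\bar x_v-x_v)+\kappa_v(r-x_v),
\]
where a stubbornness $\kappa_v>0$ is given for each $v\in S_0\cup Q$.

For $v\in S_0\cup Q$, put $p_v=1$ in the absolute system and $p_v=\kappa_v/(\kappa_v+D_v)$ in the influenced system. In both, the steady state is the solution of
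\begin{equation}
\label{steady.eqn}
x_v=\begin{cases}
p_v+(1-p_v)\bar x_v, & v\in S,\\
(1-p_v)\bar x_v, & v\in S_0,\\
\bar x_v, & \text{otherwise.}
\end{cases}
\end{equation}
The \emph{average opinion} is $\mu(S)=\frac1n\sum_v x_v$.

\subsection{Leader Selection Problems}

Fix an integer $1\leq k\leq|Q|$. A set $S\subseteq Q$ is \emph{feasible} if $|S|\leq k$.

\begin{problem}[Absolute or Influenced Leader Selection]
\label{select.prob}
Given either system and a target $\alpha\in(0,1]$, find a feasible set $S^*$ that minimizes $|\mu(S^*)-\alpha|$.
\end{problem}

We omit $\alpha=0$. There the empty set is optimal, and neither the ratio nor the stopping test of~\cite{YCP} is defined.

\section{Analysis}
\label{analysis.sec}

\subsection{Average Opinion as a Coverage Probability}

The main theorem uses the dynamics only through the following identity, proved in Appendix~\ref{cover.app}.

\begin{lemma}
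\label{cover.lem}
In either system there is a random set $R\subseteq Q$ such that
\[
\mu(S)=\Pr(R\cap S\neq\emptyset)\qquad\text{for all }S\subseteq Q.
\]
In particular, $\mu$ is monotone, $\mu\leq1$, and $\mu(\emptyset)=0$.
\end{lemma}

\subsection{The Greedy Sequence}

Fix an order on $Q$, to be used for breaking all ties. Let $P_0=\emptyset$. For $1\leq i\leq k$, let $P_i=P_{i-1}\cup\{s_i\}$, where $s_i\in Q\setminus P_{i-1}$ is chosen to maximize $\mu(P_i)$. Write $a_i=\mu(P_i)$, and let $M$ be the largest value of $\mu$ on feasible sets.

\begin{lemma}
\label{greedy.lem}
We have $a_k\geq(1-\frac1e)M$, and $a_t\geq(1-\frac1{t+1})a_{t+1}$ for $0\leq t<k$.
\end{lemma}

The proof is in Appendix~\ref{greedy.app}.

\subsection{Hardness}

The next statement is not needed for the main theorem. Its absolute case is~\cite[Theorem IV.7]{YCP}. Its influenced case is left open there, and follows from the construction of $R$. Both are proved in Appendix~\ref{hard.app}.

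\begin{proposition}
\label{hard.prop}
Problem~\ref{select.prob} is $\mathbf{NP}$-hard in both systems, when the weights and stubbornness values are part of the input.
\end{proposition}

\section{Algorithm}
\label{algorithm.sec}

\subsection{The Bounded Search}

The routine $\mathrm{Greedy}(b)$ of~\cite{YCP} starts from $T=\emptyset$. While $|T|<k$ and unexamined candidates remain, it examines the one, $u$, that maximizes $\mu(T\cup\{u\})$. It adds $u$ to $T$ if $\mu(T\cup\{u\})\leq b$, and discards $u$ otherwise. It then returns $T$.

Algorithm~\ref{search.alg} restates BoundSearch without two variables that do not affect its output. The symbol $\mathrm{mid}$ stands for the current value of $(b_{\min}+b_{\max})/2$. We call the numbers $y$ computed during a run its \emph{trial values}.

\begin{algorithm}
\caption{BoundSearch~\cite{YCP}}
\label{search.alg}
$P\gets\emptyset$; $d_{\min}\gets\alpha$\;
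$b_{\min}\gets\alpha$; $b_{\max}\gets1$; $\hat b\gets1$\;
\Repeat{$b_{\max}\leq e^{\delta}b_{\min}$}{
  $T\gets\mathrm{Greedy}(\hat b)$; $y\gets\mu(T)$; $d\gets|y-\alpha|$\;
  \lIf{$d<d_{\min}$}{$P\gets T$; $d_{\min}\gets d$}
  \eIf{$y>\alpha$}{
    \lWhile{$y\leq\mathrm{mid}$}{$b_{\max}\gets\mathrm{mid}$}
    $\hat b\gets\mathrm{mid}$\;
  }{
    $b_{\min}\gets\hat b$; $\hat b\gets\mathrm{mid}$\;
    \lIf{$\alpha+d<b_{\max}$}{$b_{\max}\gets\alpha+d$; $\hat b\gets b_{\max}$}
  }
}
\KwRet{$P$}
\end{algorithm}

\subsection{Approximation Guarantee}

Following~\cite{YCP}, let
\begin{align*}
k_{\mu,\alpha}&=\min\{|S|:S\subseteq Q,\ \mu(S)\geq\alpha\},\\
\zeta&=\max(1/e,\,1/k_{\mu,\alpha}),
\end{align*}
with $k_{\mu,\alpha}=\infty$ if no set reaches $\alpha$.

\begin{theorem}
\label{main.thm}
Let $S^*$ solve Problem~\ref{select.prob} in either system, and let $\delta>0$. With ties broken in a fixed order, BoundSearch halts. Unless both $\delta\geq\ln2$ and $P=\emptyset$, its output $P$ satisfies
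\begin{equation}
\label{main.eqn}
\begin{aligned}
\mu(P)&\geq(1-\zeta)\,\mu(S^*),\\
\mu(S^*)&\geq(1-\zeta)e^{-\delta}\mu(P).
\end{aligned}
\end{equation}
If $d_{\min}$ is initialized to $+\infty$ instead of $\alpha$, then~\eqref{main.eqn} holds without exception.
\end{theorem}

The proof is in Appendix~\ref{main.app}. The inequalities~\eqref{main.eqn} imply the conclusion of~\cite[Theorem V.3]{YCP}, which is
\[
e^{-\sigma}\mu(S^*)\leq\mu(P)\leq e^{\sigma}\mu(S^*),\qquad
\sigma=\delta-\ln(1-\zeta).
\]
They also save a factor $e^{\delta}$ in the lower bound. Both statements are vacuous when $\zeta=1$.

\subsection{The Exception Is Necessary}

Consider the absolute system on an undirected star with unit weights and five leaves. Let $S_0$ consist of the center and $Q$ of the leaves, so that $\mu(S)=|S|/6$. Take $k=4$ and $\alpha=1/3$. Then $\mu(S^*)=1/3$ and $\zeta=1/2$.

The first trial value is $2/3$. Since $d=d_{\min}$, the set $P$ is not updated, and the round ends with $b_{\min}=1/3$ and $b_{\max}=2/3$. For every $\delta\geq\ln2$, the algorithm now returns $\emptyset$. Thus $\mu(P)=0$, and the printed guarantee fails.

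\section{Conclusion}
\label{conclusion.sec}

We have derived the guarantee for BoundSearch, with its one necessary correction, from a coverage identity and two bounds on the search interval. The proof also shows that the ratio does not depend on the search. By~\eqref{bracket.eqn} below, the last greedy set $P_t$ whose value does not exceed $\alpha$ already satisfies $(1-\zeta)\mu(S^*)\leq\mu(P_t)\leq\mu(S^*)$.

\appendix

\subsection{Proof of Lemma~\ref{cover.lem}}
\label{cover.app}

\begin{IEEEproof}
Run the random walk forever from a uniformly random node. Independently \emph{mark} each visit to a node $v\in S_0\cup Q$, including a visit at time $0$, with probability $p_v$. Almost surely some visit to $S_0$ is marked. Let $R$ be the set of nodes that receive a mark before the first such visit. This construction does not involve $S$.

The set $R$ meets $S$ exactly when the first marked visit to $S_0\cup S$ is in $S$. Let $h_v$ be the probability of this event when the walk starts at $v$. If the initial visit is a marked visit to $S_0\cup S$, it decides the event. Otherwise the walk takes a step and starts afresh. Hence $h$ solves~\eqref{steady.eqn}.

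The solution is unique. Indeed, if $z$ is the difference of two solutions, iterating~\eqref{steady.eqn} $j$ times bounds $|z_v|$ by $\|z\|_\infty$ times the probability that the event is still undecided after $j$ visits. This probability tends to $0$. So $x=h$, and averaging over $v$ proves the lemma.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{greedy.lem}}
\label{greedy.app}

\begin{IEEEproof}
By Lemma~\ref{cover.lem}, the gain at step $i$ is
\[
g_i=a_i-a_{i-1}=\max_{u\in Q}\Pr(u\in R,\ R\cap P_{i-1}=\emptyset).
\]
These events shrink as $i$ grows. So the gains are nonincreasing, and $g_{t+1}\leq a_{t+1}/(t+1)$, which is the second claim.

A union bound over the nodes of a feasible set of value $M$ gives $M\leq a_{i-1}+kg_i$. Equivalently, $M-a_i\leq(1-1/k)(M-a_{i-1})$. Hence $M-a_k\leq(1-1/k)^kM\leq M/e$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{main.thm}}
\label{main.app}

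\begin{IEEEproof}
Each round starts with $b_{\min}\leq b_{\max}$ and $\hat b\in\{\mathrm{mid},b_{\max}\}$. So $b_{\min}$ never decreases, and every call has $\hat b\geq b_{\min}\geq\alpha$. Halting is checked in Appendix~\ref{halt.app}.

\emph{The optimum.}
Let $t\leq k$ be the largest index with $a_t\leq\alpha$. Put $B=M$ if $t=k$, and $B=a_{t+1}$ otherwise. We claim that
\begin{equation}
\label{bracket.eqn}
(1-\zeta)B\leq a_t\leq\mu(S^*)\leq B.
\end{equation}
The first inequality is Lemma~\ref{greedy.lem}, because $t<k$ implies $a_{t+1}>\alpha$ and so $k_{\mu,\alpha}\leq t+1$. The other two hold because $S^*$ is feasible and no $a_i$ is closer to $\alpha$ than $\mu(S^*)$ is.

\emph{The search.}
Let $\nu$ be any trial value closest to $\alpha$. We claim that
\begin{equation}
\label{trial.eqn}
a_t\leq\nu\leq e^{\delta}B.
\end{equation}
Every call begins by accepting $s_1,\dots,s_t$, which gives the lower bound. If $t=k$, the upper bound follows from $\nu\leq M$. If $t<k$, it follows from the stopping test $b_{\max}\leq e^\delta b_{\min}$ and two facts that hold throughout the run.
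\begin{itemize}
\item[(i)] $\nu\leq b_{\max}$. The initial value of $b_{\max}$ is $1$. Every later value is at least $\alpha+|y-\alpha|$ for some trial value $y$, and this is at least $\nu$.
\item[(ii)] If $t<k$, then $b_{\min}<B$. Initially $b_{\min}=\alpha<B$. A call with $\hat b\geq B$ accepts $s_1,\dots,s_{t+1}$, so it has $y>\alpha$ and leaves $b_{\min}$ unchanged.
\end{itemize}
Together, \eqref{bracket.eqn} and~\eqref{trial.eqn} give~\eqref{main.eqn} with $\nu$ in place of $\mu(P)$.

\emph{The output.}
If $d_{\min}$ starts at $+\infty$, we may take $\nu=\mu(P)$. If it starts at $\alpha$, we may still do so when some trial value is below $2\alpha$: either $P$ is updated, or $0=\mu(\emptyset)$ is a closest trial value. In the remaining case all trial values are at least $2\alpha$, so $P=\emptyset$ and $b_{\min}=\alpha$ throughout. Then (i) gives $2\alpha\leq\nu\leq b_{\max}\leq e^{\delta}\alpha$ at the end, and so $\delta\geq\ln2$.
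\end{IEEEproof}

\subsection{Proof That BoundSearch Halts}
\label{halt.app}

\begin{IEEEproof}
The inner loop drives $\mathrm{mid}$ toward $b_{\min}$, so it ends if $y>b_{\min}$. Suppose instead that $\alpha<y\leq b_{\min}$. The sets accepted by $\mathrm{Greedy}(\hat b)$ have value at most $y$, and those rejected have value above $\hat b\geq b_{\min}$. So $\mathrm{Greedy}(b_{\min})$ makes the same decisions and has value $y>\alpha$. This is impossible, since $b_{\min}$ is either $\alpha$ or a bound whose trial value was at most $\alpha$.

The gap $b_{\max}-b_{\min}$ never grows. A round starting with $\hat b=\mathrm{mid}$ at least halves it: either $b_{\min}$ becomes $\hat b$, or $y\leq\hat b$ triggers the inner loop. A round starting with $\hat b=b_{\max}$ either closes the gap or ends with $\hat b=\mathrm{mid}$. The search therefore stops, at the latest when the gap falls to $\alpha(e^\delta-1)$.
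\end{IEEEproof}

\subsection{Proof of Proposition~\ref{hard.prop}}
\label{hard.app}

We adapt the star construction of~\cite{YCP}, with a gap estimate like that of~\cite{BFMMO}.

\begin{IEEEproof}
It is $\mathbf{NP}$-hard to decide whether a simple graph $H$ on $N$ vertices, none isolated, has a vertex cover of a given size $k\leq N$~\cite{Karp}. Give the edges of $H$ unit weight, and join a new node $s_0$ to each vertex $v$ by an undirected edge of weight $\deg_H(v)$. Take $S_0=\{s_0\}$, $Q=V(H)$, and $\alpha=1$, so that the aim is to maximize $\mu$.

In the absolute system, a follower holds half the mean opinion of its neighbors in $H$. This is at most $\frac12$. It equals $\frac12$ if these neighbors all lie in $S$, and is at most $\frac12-\frac1{4N}$ otherwise. So $n\mu(S)=\frac{N+k}2$ for a vertex cover of size $k$, while $n\mu(S)\leq\frac{N+k}2-\frac1{4N}$ for a feasible set that is not a cover.

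In the influenced system, take every $\kappa_v=16nN^3$, and use the same walk for both systems. The two events $R\cap S\neq\emptyset$ can differ only if the first visit to $S_0\cup S$ is unmarked. Since $D_v\leq N^2$, this has probability at most $\frac1{16nN}$. So each $n\mu(S)$ changes by at most $\frac1{16N}$, and a gap remains.

In both systems, then, an optimal set is a vertex cover exactly when $H$ has a vertex cover of size $k$.
\end{IEEEproof}

\end{document}
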